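\documentclass{eptcs}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\Mdp}{\textnormal{\textsc{Mdp}}}
\newcommand{\Mdps}{\textnormal{\textsc{Mdp}}s}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\fail}{\mathsf{fail}}
\newcommand{\opt}{\mathsf{optimal}}
\newcommand{\maybe}{\mathsf{S}^{?}}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\newcommand{\titlerunning}{Limits of warm starts for exact quantitative model checking}
\newcommand{\authorrunning}{}
\title{Limits of warm starts for exact quantitative model checking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact reachability probabilities for a Markov decision process can be obtained
by letting a finite-precision model checker propose a scheduler, and starting an
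exact dual simplex solver from the corresponding basis. We determine how many
pivots this scheme needs in the worst case when the model checker is replaced by
an arbitrary procedure. The procedure has unlimited computing power and can
restart the solver from any scheduler at any time. It sees the graph of the
process, the probabilities rounded to $p$ bits and the pivots made by the
solver, but no other exact data. For processes with $n$ binary choices, the
answer depends on the pivot rule. Under Dantzig's rule, for every $p$, each
deterministic procedure needs $2^n-1$ pivots on some process with $2n+3$ states,
and randomization saves at most one half. The reason is that every rotation of
the cyclic Gray code is the path followed by Dantzig's rule on some process.
Under Bland's rule, the best deterministic procedure needs $\Theta(n^3)$ pivots.
The cubic upper bound counts pivots only, and does not give an efficient
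algorithm.
\end{abstract}

\section{Introduction}

Model checkers for Markov Decision Processes (\Mdps) usually work in
floating-point arithmetic, and so their answers are approximate.
Giro~\cite{giro} showed how to make them exact. The scheduler found by the model
checker is turned into a basis of the linear program for reachability, and an
exact simplex solver is started from that basis. An optimal scheduler is
confirmed without any pivot. For other schedulers, the method either lets the
solver iterate, or stops it and goes back to the model checker for a better
candidate. In the experiments of~\cite{giro} the dual simplex method needed
fewer than a hundred pivots. The worst case was left open.

The classical pivot rules are known to take exponentially many steps on
\Mdps\ from a suitably bad starting
scheduler~\cite{melekopoglou,fearnley-savani,disser-mosis}. This does not settle
how far Giro's method can be improved, since its purpose is to choose the
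starting scheduler. One could hope that a better model checker, which watches
the solver and restarts it when convenient, avoids the long paths.

We study the best possible model checker of this kind, which we call a
\emph{restart strategy}. It receives the graph of the \Mdp\ and the
probabilities rounded to $p$ bits. It can start the exact dual simplex solver
from the basis of any scheduler, observe the pivots, and interrupt the solver
whenever it likes. It sees no other exact data. Its own computations are free,
and only the pivots are counted. We consider \Mdps\ in which $n$ states have two
transitions and the others have one, so that there are $2^n$ schedulers.

Our main result is that, if the solver uses Dantzig's rule, no strategy has a
better worst case than trying the schedulers one by one. For every $p$,
deterministic strategies need $2^n-1$ pivots, and randomized ones need half as
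many in expectation (Theorem~\ref{thm:dantzig}). The \Mdps\ in the proof have
$2n+3$ states and very small probabilities. With $\poly(n)\,2^p$ states we can
instead keep every positive probability close to $1/2$ or equal to $1$, so the
result does not depend on underflow.

The proof closes the path of Klee and Minty~\cite{klee-minty} into a cycle. We
arrange the schedulers in a fixed cyclic order. For each scheduler $v$, we build
an \Mdp\ in which $v$ is optimal and Dantzig's rule moves from every other
scheduler to its successor on the cycle. A pivot then tells the strategy only
that the current scheduler is not optimal.

The exponential bound is not a consequence of the rounding alone. If the solver
uses Bland's rule, a deterministic strategy needs only $O(n^3)$ pivots, even
without looking at the probabilities. This strategy is not efficient. We also
show that $\Omega(n^3)$ pivots are necessary for deterministic strategies
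(Theorem~\ref{thm:bland}). Thus two rules that are both exponential without
restarts behave very differently with them.

Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:dantzig}
and~\ref{sec:bland} deal with the two rules, and Section~\ref{sec:discussion}
compares the results with earlier work.

\section{Preliminaries}
\label{sec:prelim}

We recall the correspondence between schedulers and bases, and then define
restart strategies.

\subsection{Markov decision processes}

An \Mdp\ has a finite set of states, each with one or more \emph{transitions},
that is, rational probability distributions over the states. A \emph{scheduler}
chooses one transition in each state. Our \Mdps\ have two absorbing states
$\goal$ and $\fail$, and we write $\maybe$ for the set of the other states. The
problem is to maximize the probability of reaching $\goal$.

\begin{definition}
An \Mdp\ is \emph{binary with $n$ choices} if $n$ states
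$s_1,\dots,s_n\in\maybe$ have two transitions, labelled $0$ and $1$, all other
states have one, and every scheduler reaches $\goal$ with positive probability
from every state in $\maybe$.
\end{definition}

The last condition says that all schedulers are \emph{apt} in the sense
of~\cite{giro}. We identify schedulers with vectors $\eta\in\{0,1\}^n$, and write
$\eta\oplus j$ for $\eta$ with coordinate $j$ flipped. Let $x^\eta_s$ be the
probability of reaching $\goal$ from $s$ under $\eta$. For a transition $\mu$,
put $\mu x=\sum_t\mu(t)x_t$, where $x_\goal=1$ and $x_\fail=0$. The \emph{gain}
at $s_j$ is
\[ g_j(\eta)=\mu x^\eta-x^\eta_{s_j}\;, \]
where $\mu$ is the transition of $s_j$ that $\eta$ does not choose.

To \emph{slow} a state $s$ by a factor $c\in(0,1]$ is to replace each transition
$\mu$ of $s$ by one that follows $\mu$ with probability $c$ and otherwise stays
in $s$. This preserves all the vectors $x^\eta$. It multiplies the gain at $s$
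by $c$ and leaves the other gains unchanged.

\subsection{Linear programming for Markov decision processes}

The linear program used in~\cite{giro} minimizes $\sum_{s\in\maybe}x_s$ subject
to $x_s-\mu x=x_\mu$ for every transition $\mu$ of every $s\in\maybe$, with all
variables nonnegative. The basis $B_\eta$ consists of the state variables and
the slack variables $x_\mu$ of the transitions not chosen by $\eta$. In its
solution the state variables have the positive values $x^\eta_s$, and the basic
slack at $s_j$ has value $-g_j(\eta)$. The following facts are standard.

\begin{lemma}
\label{lem:standard}
Let $\eta$ be a scheduler of a binary \Mdp.
\begin{enumerate}
\item[(a)] If $g_j(\eta)>0$, then $x^{\eta\oplus j}\geq x^\eta$ and
$x^{\eta\oplus j}\neq x^\eta$. If $g_j(\eta)\leq0$ for all $j\in J$, then
$x^\eta\geq x^{\eta'}$ for every $\eta'$ that agrees with $\eta$ outside $J$.
\item[(b)] The basis $B_\eta$ is dual feasible. If $g_j(\eta)>0$ and the dual
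simplex method removes the slack at $s_j$, the next basis is $B_{\eta\oplus j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $C^\eta$ be the transition matrix of $\eta$ restricted to $\maybe$. Since
$\eta$ is apt, $(I-C^\eta)^{-1}=\sum_{i\geq0}(C^\eta)^i\geq I$. The vector
$(I-C^{\eta'})(x^{\eta'}-x^\eta)$ has entry $g_j(\eta)$ at each $s_j$ with
$\eta_j\neq\eta'_j$, and is zero elsewhere. This gives (a).

The reduced costs of the non-basic slacks are the column sums of
$(I-C^\eta)^{-1}$, and so they are positive. The ratio test moves the dual
solution along the half-line on which the leaving variable has nonnegative
reduced cost and the other basic variables have reduced cost zero. The dual
solution of $B_{\eta\oplus j}$ lies on this half-line. There, exactly one of the
previously non-basic variables has reduced cost zero, and the others have
positive reduced cost. Hence the ratio test selects $B_{\eta\oplus j}$, without
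ties.
\end{proof}

A pivot is thus described by an index $j$ with $g_j(\eta)>0$. \emph{Dantzig's
rule} removes the most negative basic variable, and so it takes the largest
gain. \emph{Bland's rule} takes the least such index. We call the selected index
the \emph{reply} at $\eta$. If no gain is positive, the reply is $\opt$.

A reply is \emph{strict} if it is decided by strict inequalities. For Dantzig's
rule this means that the selected gain exceeds all others, and for Bland's rule
that all earlier gains are negative. The reply $\opt$ is strict if all gains are
negative.

\subsection{Restart strategies}

\begin{definition}
Let $p\geq1$. The \emph{$p$-bit description} of an \Mdp\ lists its states, its
labelled transitions and their supports, together with each probability rounded
to the nearest multiple of $2^{-p}$. A \emph{restart strategy} receives this
description, and then submits schedulers and receives their replies until it
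gets the reply $\opt$. Each submission can depend arbitrarily on the description
and the earlier replies, and on random bits if the strategy is randomized. The
\emph{cost} is the number of replies other than $\opt$.
\end{definition}

To let the solver continue after the reply $j$ at $\eta$, a strategy submits
$\eta\oplus j$. Hence the cost is the total number of pivots. Giro's method with
the dual simplex is a restart strategy, provided that the model checker works
from the rounded probabilities.

The next lemma allows us to ignore the description when we construct hard
families.

\begin{lemma}
\label{lem:hide}
Fix $p$ and one of the two rules. Consider a finite family of binary \Mdps\ with
the same states and choice states, each of encoding length at most $Z$, in which
all replies are strict. Each member can be replaced by a binary \Mdp\ with the
same replies, in such a way that the new \Mdps\ have a common $p$-bit
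description. This can be done in either of the following forms.
\begin{enumerate}
\item[(a)] The states are unchanged, and the probabilities have $\poly(Z,p)$
bits.
\item[(b)] There are $\poly(Z)\,2^p$ states, and the probabilities have
$\poly(Z,2^p)$ bits. Every positive probability is $1$ or lies within $2^{-p-3}$
of $1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
First mix every transition of every state in $\maybe$ with the uniform
distribution over all states, giving the latter weight $\epsilon$. By Cramer's
rule, the gains at $\eta$ are quotients of polynomials in $\epsilon$ with a
common positive denominator. The degrees of these polynomials and the lengths of
their coefficients are $\poly(Z)$. Hence strict inequalities among the gains and
zero persist for some $\epsilon=2^{-\poly(Z)}$, which we take to be the same for
the whole family. The replies are unchanged. Each mixed transition now gives
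probability at least $2^{-B}$ to every state, for an integer $B=\poly(Z)$.

For (a), slow all states in $\maybe$ by $2^{-p-2}$. The self-loops are rounded to
$1$ and the other probabilities to $0$.

For (b), put $\delta=2^{-p-3}$ and $R=B/(2\delta)$. Replace each transition $\mu$
of $s\in\maybe$ by a move to the root of a new complete binary tree of fair
coins. Its depth $a$ is the least that provides a leaf for every original state,
and the spare leaves return to $s$. The leaf of $t$ starts a chain of $R$ coins.
Each coin continues with a probability in $[1/2-\delta,1/2]$ and otherwise
returns to $s$, and the last one continues to $t$. As
$(1-2\delta)^R\leq2^{-B}\leq\mu(t)$, we can make the product of these
probabilities equal to $2^{-R}\mu(t)$, with all but one of them at the ends of
the interval. On the original states, the effect is that of slowing all of
$\maybe$ by $2^{-a-R}$. The new states have no choices, the graph is the same for
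all members, and every coin is rounded to a fair one.
\end{proof}

\section{A lower bound for Dantzig's rule}
\label{sec:dantzig}

\begin{theorem}
\label{thm:dantzig}
For all $n,p\geq1$ there is a family of $2^n$ binary \Mdps\ with $n$ choices and
a common $p$-bit description for which the following holds under Dantzig's rule.
Every deterministic restart strategy has cost at least $2^n-1$ on some member,
and every randomized one has expected cost at least $(2^n-1)/2$ on a uniformly
random member.

The members can be taken to have $2n+3$ states and probabilities of $\poly(n,p)$
bits. Alternatively, they can be taken to have $\poly(n)\,2^p$ states, with every
positive probability equal to $1$ or within $2^{-p-3}$ of $1/2$.
\end{theorem}

Both bounds are attained by submitting all schedulers in a uniformly random
order. We derive the theorem from a statement about the cyclic Gray code. Put
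\[ r_j(\eta)=(\eta_j+\dots+\eta_n)\bmod2\;, \]
and let $\nxt(\eta)$ be the least $j$ with $r_j(\eta)=0$, or $n$ if there is no
such $j$. Flipping coordinate $j$ complements $r_1,\dots,r_j$. Hence the map
$\eta\mapsto\eta\oplus\nxt(\eta)$ adds one, modulo $2^n$, to the number
$\sum_j r_j(\eta)2^{j-1}$. It is a single cycle through all schedulers.

\begin{theorem}
\label{thm:cycle}
For every $v\in\{0,1\}^n$ there is a binary \Mdp\ $M_v$, with $n$ choices, $2n+3$
states and probabilities of $O(n^2\log(n+1))$ bits, in which the reply of
Dantzig's rule is $\opt$ at $v$ and is $\nxt(\eta)$ at every $\eta\neq v$. All
these replies are strict.
\end{theorem}

In particular, the scheduler $v\oplus\nxt(v)$ is wrong in a single state of
$M_v$, and yet the solver started there visits all $2^n$ schedulers. We now
construct $M_v$ and establish three lemmas about it. The two theorems are proven
at the end of the section.

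\medskip\noindent\textbf{The construction.}
Fix $v$, and define the constants
\[ K=100n\;,\qquad \theta=1/K\;,\qquad L=K^{n+2}\;,\qquad \tau=1/(4n+4)\;. \]
Put $\sigma_j=(-1)^{r_j(v)}$ for $1\leq j\leq n$, and $\sigma_0=-1$. For
$0\leq j\leq n$, put $\gamma_j=-\sigma_j(n+1-j)$. Then
\begin{equation}
\label{eq:gamma}
\text{for } i<j:\qquad \gamma_i-\gamma_j \text{ has sign } -\sigma_i\;,
\qquad 1\leq|\gamma_i-\gamma_j|\leq3n\;.
\end{equation}
To take \emph{exit $j$} means to move to $\goal$ with probability
$1/2+\tau\gamma_j$, and to $\fail$ otherwise.

We first define an \Mdp\ $M'_v$. Besides $\goal$ and $\fail$, it has a hub $h$
and two states $s_j,t_j$ on each level $1\leq j\leq n$. At $s_j$, the transition
labelled $v_j$ is called \emph{right} and the other one \emph{wrong}. In each
transition below, the remaining probability goes to $h$.
\begin{itemize}
\item The hub moves to each $s_j$ with probability $1/(2n)$, and takes exit $0$
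with probability $L^{-n-1}/(2n)$.
\item The right transition of $s_j$ moves to each level $i>j$ with probability
$2\theta^{i-j}$. It enters $s_i$ if $\sigma_i=\sigma_j$, and $t_i$ otherwise.
\item The wrong transition of $s_j$ moves to each level $i>j$ with the same
probability, but enters $t_i$ if $\sigma_i=\sigma_j$, and $s_i$ otherwise. It
also takes exit $j$ with probability $L^{j-n-1}$.
\item The transition of $t_j$ has the same distribution as the right transition
of $s_j$.
\end{itemize}
These are distributions, since $\sum_{i>j}2\theta^{i-j}\leq3\theta$. All
schedulers are apt because of exit $0$.

Call $j\in\{1,\dots,n\}$ a \emph{head} if $\sigma_j=1$ or $j=n$. Cut the sequence
$1,\dots,n$ into \emph{blocks} by ending a block at every head. Then move each
head to the front of its block, and let $\pi(j)$ be the position of $j$ in the
resulting sequence. Note that
\begin{equation}
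\label{eq:pi}
\text{if } i>j \text{ and } \pi(i)<\pi(j)\text{, then $i$ is the head of the
block of $j$.}
\end{equation}
The \Mdp\ $M_v$ is obtained from $M'_v$ by slowing each $s_j$ by
$K^{-\pi(j)}L^{-j}$.

The moves between levels produce the alternating signs of a Klee--Minty cube.
The hub is what closes the path. Its value is almost that of the highest wrong
exit, and so the gain at that level almost vanishes.

\medskip\noindent\textbf{The gains.}
Fix a scheduler $\eta$, let $W=\{j:\eta_j\neq v_j\}$ and $W_0=W\cup\{0\}$, and
write $x^\eta_h=1/2+\tau z$. We calculate in $M'_v$. Let $\tau L^{-n-1}\alpha_j$
be the value of $\mu x^\eta$ for the wrong transition of $s_j$ minus its value
for the right one. The gains in $M_v$ are then
\begin{equation}
\label{eq:gain}
g_j(\eta)=\pm\,\tau L^{-n-1}K^{-\pi(j)}\,\alpha_j/L^j\;,
\end{equation}
with the minus sign exactly when $j\in W$.

\begin{lemma}
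\label{lem:solve}
There are numbers $e_j\in[1,2]$ such that
\begin{equation}
\label{eq:hub}
z=\sum_{j\in W_0}e_jL^j\gamma_j\Big/\sum_{j\in W_0}e_jL^j\;.
\end{equation}
Moreover, with $o_j=\sigma_jL^j(\gamma_j-z)$, we have
\begin{equation}
\label{eq:alpha}
\sigma_j\alpha_j=o_j+2\sum_{i\in W,\;i>j}(-1)^{|W\cap(j,i]|}\,\theta^{i-j}o_i\;.
\end{equation}
\end{lemma}
\begin{proof}
Consider an excursion from $h$, which ends at the next visit to $h$ or at an
exit. It visits the levels in increasing order. Let $m_j/(2n)$ be the
probability that it visits level $j$, and $e_j/(2n)$ the probability that it
visits $s_j$. Then $m_j=1+\sum_{1\leq i<j}2\theta^{j-i}m_i$, and by induction
$1\leq e_j\leq m_j\leq2$. Put $e_0=1$. The excursion ends at exit $j\in W_0$ with
probability $e_jL^{j-n-1}/(2n)$, and no other exit is possible. Successive
excursions are independent, which gives~\eqref{eq:hub}.

The difference $x^\eta_{s_i}-x^\eta_{t_i}$ is $\tau L^{-n-1}\alpha_i$ if
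$i\in W$, and is zero otherwise. Subtracting the two transitions of $s_j$
therefore gives
\[ \sigma_j\alpha_j=o_j-2\sum_{i\in W,\;i>j}\theta^{i-j}\sigma_i\alpha_i\;. \]
Now~\eqref{eq:alpha} follows by downward induction on $j$. Indeed, after
substitution the coefficient of $\theta^{i-j}o_i$ is
$-2\bigl(1+2\sum_{u=1}^{c-1}(-1)^u\bigr)=2(-1)^c$, where $c=|W\cap(j,i]|$.
\end{proof}

In the next two lemmas we assume $\eta\neq v$. We let $k$ be the largest element
of $W_0$, and $\ell\geq0$ the second largest.

\begin{lemma}
\label{lem:signs}
No gain at $\eta$ is zero, and the signs are as follows.
\begin{enumerate}
\item[(i)] For $j<k$, we have $g_j(\eta)>0$ iff $r_j(\eta)=0$.
\item[(ii)] We have $g_k(\eta)>0$ iff $\sigma_\ell=-1$.
\item[(iii)] For $j>k$, we have $g_j(\eta)>0$ iff $\sigma_k=1$.
\end{enumerate}
Moreover, $|\alpha_k|/L^k\leq12n/L$, and for $j\neq k$
\begin{equation}
\label{eq:size}
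\tfrac14\,K^{(n+1)\max(\ell-j,0)}\;\leq\;|\alpha_j|/L^j\;\leq\;
9n\,K^{(n+1)\max(\ell-j,0)}\;.
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:hub}, $z-\gamma_k$ is a fraction with denominator at least $L^k$ and
numerator
\[ \sum_{j\in W_0,\;j\leq\ell}e_jL^j(\gamma_j-\gamma_k)\;. \]
By~\eqref{eq:gamma}, the numerator is at most $12nL^\ell$ in absolute value. Its
term $j=\ell$ has sign $-\sigma_\ell$ and absolute value at least $L^\ell$, while
the others total at most $12nL^{\ell-1}<L^\ell$. Hence
$\alpha_k=L^k(\gamma_k-z)$ has sign $\sigma_\ell$, and
\[ |\alpha_k|=|o_k|\leq12nL^\ell\;. \]
This proves (ii) and the bound on $\alpha_k$. It also shows that
$|z-\gamma_k|\leq1/2$. For $j\neq k$, then, $\gamma_j-z$ has the sign of
$\gamma_j-\gamma_k$, and
\[ L^j/2\leq|o_j|\leq4nL^j\;. \]
In particular, $o_j<0$ for $j<k$. We use~\eqref{eq:alpha} in three ranges.

If $j>k$, then $\alpha_j=L^j(\gamma_j-z)$ has sign $\sigma_k$. This proves (iii)
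and~\eqref{eq:size} for these $j$.

If $\ell\leq j<k$, the sum in~\eqref{eq:alpha} has only the term $i=k$. Its
absolute value is at most $24n\theta L^\ell\leq L^j/4$. Hence
$\sigma_j\alpha_j<0$, and~\eqref{eq:size} holds.

If $j<\ell$, put $\Lambda=\theta^{\ell-j}L^\ell=L^jK^{(n+1)(\ell-j)}$. The term
$i=\ell$ has absolute value between $\Lambda$ and $8n\Lambda$. The term $i=k$ has
absolute value at most $24n\theta\Lambda\leq\Lambda/4$. The remaining terms,
including $o_j$, total at most
\[ \sum_{i=j}^{\ell-1}8n\,\theta^{i-j}L^i\leq\frac{16n\Lambda}{\theta L}
   \leq\frac{\Lambda}{4}\;. \]
Hence~\eqref{eq:size} holds. Also, $\sigma_j\alpha_j$ has the sign of the term
$i=\ell$, which is $-(-1)^{|W\cap(j,\ell]|}$.

In both of the last two ranges, $\sigma_j\alpha_j$ has sign
$(-1)^{|W\cap(j,n]|}$. By~\eqref{eq:gain}, the sign of $g_j(\eta)$ is then
$\sigma_j(-1)^{|W\cap[j,n]|}=(-1)^{r_j(\eta)}$, which proves (i).
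\end{proof}

\begin{lemma}
\label{lem:order}
The numbers $|g_j(\eta)|$ decrease strictly along the following list: first the
indices $j<\ell$ in increasing order, then the indices $j\geq\ell$ other than $k$
in increasing order of $\pi(j)$, and finally $k$.
\end{lemma}
\begin{proof}
Omit the common factor $\tau L^{-n-1}$ in~\eqref{eq:gain}. For $j\neq k$, the
absolute gain lies between $K^{E_j}/4$ and $9nK^{E_j}$, where
\[ E_j=(n+1)\max(\ell-j,0)-\pi(j)\;. \]
These integers decrease strictly along the list, because $1\leq\pi(j)\leq n$. As
$36n<K$, so do the absolute gains. Finally, $E_j\geq-n$, while the absolute gain
at $k$ is at most $12n/L<K^{-n}/4$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:cycle})]
The bounds on the size of $M_v$ follow from the construction. For $\eta=v$,
Lemma~\ref{lem:solve} gives $z=n+1$ and $\alpha_j=L^j(\gamma_j-n-1)<0$. Hence all
gains are negative.

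Let $\eta\neq v$ and $f=\nxt(\eta)$. We show that $f$ is the first index with
positive gain in the list of Lemma~\ref{lem:order}. The items (i)--(iii) are
those of Lemma~\ref{lem:signs}.

Suppose first that $r_j(\eta)=0$ for some $j<k$, so that $f<k$. By (i), the gain
at $f$ is positive and the gains at smaller indices are negative.
By~\eqref{eq:pi}, a larger index $u$ can precede $f$ in the list only if
$f\geq\ell$, $u\neq k$, and $u$ is the head of the block of $f$. There are two
cases.
\begin{itemize}
\item If $u<k$, then $u\neq n$ and so $\sigma_u=1$. Since $W\cap[u,n]=\{k\}$, we
get $r_u(\eta)=1$. The gain at $u$ is negative by (i).
\item If $u>k$, then $k$ lies strictly between $f$ and its head, and so
$\sigma_k=-1$. The gain at $u$ is negative by (iii).
\end{itemize}

Suppose now that $r_j(\eta)=1$ for all $j<k$. All gains below $k$ are negative by
(i). If $\ell\geq1$, then $W\cap[\ell,n]$ has two elements, and so
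$r_\ell(v)=r_\ell(\eta)=1$. Thus $\sigma_\ell=-1$, which also holds if $\ell=0$.
By (ii), the gain at $k$ is positive. There are three cases.
\begin{itemize}
\item If $\sigma_k=-1$, then $r_k(\eta)=0$ and $f=k$. By (iii), no other gain is
positive.
\item If $\sigma_k=1$ and $k=n$, then $r_j(\eta)=1$ for all $j$. Again $f=k$, and
no other gain is positive.
\item If $\sigma_k=1$ and $k<n$, then $r_k(\eta)=1$, and $r_j(\eta)=r_j(v)$ for
$j>k$. Hence $f$ is the first head after $k$. Its gain is positive by (iii). As
$k$ is itself a head, $f$ has the least value of $\pi$ among the indices above
$k$. It also precedes $k$, which is last in the list. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:dantzig})]
Apply Lemma~\ref{lem:hide} to the family $\{M_v\}$, in either form. All members
have the same description, and the reply at $\eta$ is the same in all members
with $v\neq\eta$. A deterministic strategy therefore follows a fixed sequence of
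submissions, independent of $v$, until it submits $v$. Its cost is less than $i$
on at most $i$ members. Hence the maximum cost is at least $2^n-1$, and the
average is at least $(2^n-1)/2$. For a randomized strategy, apply the second
bound to each outcome of the random bits.
\end{proof}

\section{Tight bounds for Bland's rule}
\label{sec:bland}

Under Bland's rule a reply $j$ also says that the current scheduler cannot be
improved by changing only $s_1,\dots,s_{j-1}$. This is enough to rule out a
family like the one above.

\begin{theorem}
\label{thm:bland}
Suppose that the solver uses Bland's rule.
\begin{enumerate}
\item[(a)] For $n\geq3$ there is a deterministic restart strategy with cost at
most $2n(n+1)(n+4)$ on every binary \Mdp\ with $n$ choices.
\item[(b)] For every $p$ and all sufficiently large $n$, there is a family of
binary \Mdps\ with $n$ choices, $2n+2$ states and a common $p$-bit description,
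on which every deterministic restart strategy has worst-case cost $\Omega(n^3)$.
The constant does not depend on $p$.
\end{enumerate}
\end{theorem}

\subsection{The upper bound}

We use the halving method from learning theory~\cite{angluin}, with a count of
sign patterns like the one in~\cite{counting}. The point to check is that a
halving query exists although only one index is returned. The \emph{reply
function} of an \Mdp\ maps each scheduler to its reply.

\begin{lemma}
\label{lem:halve}
Let $\mathcal H$ be a nonempty set of reply functions of binary \Mdps\ with $n$
choices. There is a scheduler at which no index $j\in\{1,\dots,n\}$ is the reply
of more than half of $\mathcal H$.
\end{lemma}
\begin{proof}
Suppose that every $\eta$ has a majority reply $m(\eta)\in\{1,\dots,n\}$. We show
by induction on $k$ that every setting of the coordinates above $k$ extends to a
scheduler with $m(\eta)>k$. For $k=n$ this is a contradiction.

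The case $k=0$ is trivial. For the step, the two values of coordinate $k$ give
schedulers $\eta,\eta'$ with majority replies at least $k$. If both majority
replies equal $k$, then some \Mdp\ replies $k$ at both schedulers, since two
majorities intersect. In that \Mdp, Lemma~\ref{lem:standard}(a) gives
$x^\eta\leq x^{\eta\oplus k}\leq x^{\eta'}$, where the first two vectors differ.
By symmetry also $x^{\eta'}\leq x^\eta$, which is impossible.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:bland}(a))]
For each of the $2n$ transitions of the choice states, consider the
probabilities that the first state reached after it among
$s_1,\dots,s_n,\goal,\fail$ is $s_1,\dots,s_n$ or $\goal$, respectively. These
$2n(n+1)$ numbers determine all gains. The values at the choice states solve an
$n\times n$ system with positive determinant. By Cramer's rule, each of the
$n2^n$ gains $g_j(\eta)$ has the sign of a fixed polynomial of degree at most
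$n+1$ in these numbers.

We use Warren's bound in the following form~\cite{warren,alon}: if $m\geq l$,
then $m$ real polynomials of degree at most $d$ in $l$ variables realize at most
$(8edm/l)^l$ sign vectors in $\{-,0,+\}^m$. Hence the number of reply functions
is at most
\[ (4e\,2^n)^{2n(n+1)}\leq2^{2n(n+1)(n+4)}\;. \]
The strategy keeps the set $\mathcal H$ of reply functions that agree with all
replies so far, and submits the scheduler given by Lemma~\ref{lem:halve}. Each
pivot at least halves $\mathcal H$, which always contains the true reply
function.
\end{proof}

\subsection{The lower bound}

The plan is to force the strategy through $\Theta(n)$ stages. In each stage it
must obtain $\Theta(n)$ replies about a hidden bit vector, and each of these is
given only after it has found a new number of $\Theta(n)$ bits by comparisons.
It is convenient to describe the \Mdps\ through their gains.

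\begin{definition}
A \emph{network} is a list of \emph{switches} $1,\dots,n$. Switch $i$ has a
\emph{form} $A_i=c_i+\sum_{k<i}N_{ik}y_k$ with rational coefficients, and an
\emph{output} $y_i=\eta_iA_i$ under the setting $\eta\in\{0,1\}^n$. It is
\emph{satisfied} if $(2\eta_i-1)A_i>0$, and \emph{violated} if
$(2\eta_i-1)A_i<0$.
\end{definition}

A satisfied switch has output $\max(A_i,0)$.

\begin{lemma}
\label{lem:network}
For every network there is a binary \Mdp\ with $2n+2$ states and one choice state
per switch, in which the gain at switch $i$ is a positive multiple of
$(1-2\eta_i)A_i$.
\end{lemma}
\begin{proof}
Take states $s_i,t_i$ and a sufficiently small rational $\epsilon>0$. For each
$k<i$, both transitions of $s_i$ move to $\{s_k,t_k\}$ with probability
$|N_{ik}|\epsilon^{i-k}$. Transition $1$ enters $s_k$ and transition $0$ enters
$t_k$ if $N_{ik}>0$, and the roles are exchanged if $N_{ik}<0$. The remaining
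probability is split equally between $\goal$ and $\fail$, except that transition
$1$ shifts $c_i\epsilon^i$ from $\fail$ to $\goal$. The state $t_i$ copies
transition $0$. By induction on $i$, the values of the two transitions differ by
$\epsilon^iA_i$, and $x^\eta_{s_i}-x^\eta_{t_i}=\epsilon^iy_i$.
\end{proof}

We are free to number the choice states in any order, regardless of their order
in the network. Bland's rule then replies with the first violated switch in this
numbering.

\medskip\noindent\textbf{The construction.}
Let $b=q^2$ with $q\geq2$, and let $d=\lceil3\log_2b\rceil$. The network has the
following parts, in this order. We call the tests, selectors and gates
\emph{control switches}. When we give the value of a form, we assume that the
control switches in the preceding parts are satisfied.

\begin{enumerate}
\item \emph{First lock.} There are $q-1$ groups of $d$ \emph{keys}, each with a
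constant form $\pm1$. The setting that satisfies a group is its \emph{password}.
The \emph{position} of the lock is the first group with a violated key, or $q$
if there is none. For each $j<q$ there is a \emph{test} with form
$\frac12-\sum\bigl(\frac{1+A}{2}-y\bigr)$, where the sum is over the forms and
outputs of the keys in groups $1,\dots,j$. The sum counts the violated keys.
Hence twice the output of the satisfied test indicates that the position exceeds
$j$. The indicator $\chi_J$ of position $J$ is therefore an affine function of
the outputs of the tests.

\item \emph{Second lock.} This is built in the same way, except that its keys
have forms $\sum_J\pm\chi_J$. Its passwords can thus be chosen independently for
each position of the first lock. Let $\chi'_{J'}$ indicate its position. The
pair $\lambda=(J,J')$ of the two positions is the \emph{stage} of the scheduler.
There are $b$ stages.

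\item \emph{Selectors.} For each stage $\lambda=(J,J')$ there is a switch with
form $\chi_J+\chi'_{J'}-3/2$. When it is satisfied, twice its output is the
indicator $\chi_\lambda$ of the stage.

\item \emph{Data.} There are $b$ switches. The $i$-th has form
$\sum_\lambda\chi_\lambda Q_{\lambda i}$, where $Q_{\lambda i}\in\{-1,1\}$. We
write $u\in\{0,1\}^b$ for their setting, and $\tilde y_i$ for their outputs.

\item \emph{Gates.} For each stage $\lambda$ there is a switch with form
\[ \tfrac12+X_{\lambda0}+\sum_{i=1}^bQ_{\lambda i}X_{\lambda i}\tilde y_i
   -2^{2b+1}(1-\chi_\lambda)\;, \]
where $X_\lambda\in\{0,\dots,2^b-1\}^{b+1}$. At other stages the form is
negative. At stage $\lambda$ it equals $\xi+1/2$, where
\[ \xi=X_{\lambda0}+\sum_{i=1}^bX_{\lambda i}u_i\in\{0,\dots,2^{2b}-1\}\;. \]
Hence the outputs of the satisfied gates sum to $\xi+1/2$.

\item \emph{Register.} There are $D=2b$ switches, which we index locally as
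$D,\dots,1$. The form $A_D$ is the sum of the outputs of the gates minus
$2^{D-1}$, and
\begin{equation}
\label{eq:register}
A_{i-1}=2y_i-A_i-2^{i-2}\;.
\end{equation}
We also use~\eqref{eq:register} to define $A_0$, which belongs to no switch.
\end{enumerate}

For Bland's rule we number first the control switches, in the order above. Then
come the register switches $1,\dots,D$, the data switches $1,\dots,b$, the keys
of the second lock by groups, and the keys of the first lock by groups.

There are $O(b+qd)=O(b)$ switches. Given a large $n$, take the largest square $b$
for which there are at most $n$, so that $b=\Omega(n)$. Pad to $n$ switches with
the constant form $1$, numbered last. Our family consists of the networks for
all choices of the passwords, $Q$ and $X$. Up to and including the first violated
switch in Bland's numbering, every form has value $\pm1$ or an odd multiple of
$1/2$. Hence all replies are strict.

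\begin{lemma}
\label{lem:register}
Suppose that the control switches are satisfied, and fix the setting of the
register. Then $A_0=\pm\xi+c$, where the sign and the integer $c$ depend only on
this setting. If $A_0=0$, all register switches are satisfied. Otherwise one of
them is violated, and the first such switch is determined by the setting and the
sign of $A_0$.
\end{lemma}
\begin{proof}
Equation~\eqref{eq:register} says that $(2\eta_i-1)A_i=A_{i-1}+2^{i-2}$. The
first claim follows, as $A_D=\xi+1/2-2^{D-1}$.

If $|A_{i-1}|<2^{i-2}$, then switch $i$ is satisfied and $|A_i|<2^{i-1}$. By
induction, this settles the case $A_0=0$. If $A_0\leq-1$, switch $1$ is violated.

If $A_0\geq1$, switch $1$ is satisfied and $|A_1|>1$. Suppose that switch $i-1$
is satisfied and $|A_{i-1}|>2^{i-2}$. Then switch $i$ is satisfied iff
$A_{i-1}>0$, that is, iff $\eta_{i-1}=1$. In that case $|A_i|>2^{i-1}$. Since
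$|A_D|<2^{D-1}$, some switch is violated, and the first one immediately follows
the first zero of the setting.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:bland}(b))]
By Lemmas~\ref{lem:network} and~\ref{lem:hide}(a), we can regard the networks as
\Mdps\ with a common description. We give an adversary that answers the first
$\lceil b^3/2\rceil$ submissions with pivots, consistently with some member of
the family.

The adversary completes the stages in lexicographic order. On completing
$\lambda=(J,J')$, it has fixed $Q_\lambda$ and $X_\lambda$. If $J'<q$, it then
fixes the password of group $J'$ of the second lock for position $J$. If $J'=q$
and $J<q$, it fixes the password of group $J$ of the first lock. Each password is
chosen to differ from the setting of its group in all submissions so far. This
is possible because there are fewer than $2^d$ submissions.

The adversary can therefore treat every group whose password is not yet fixed as
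containing a violated key. With this convention it knows the stage of each
submission, and that stage is either completed or the current one. The
submission and its stage determine the first violated control switch, if any,
and the adversary replies with it. For a submission at a completed stage, the
reply is determined by the data already fixed, and it is not $\opt$.

It remains to answer the submissions at the current stage $\lambda$ whose control
switches are satisfied. The adversary keeps a set $\mathcal X$ of candidates for
$X_\lambda$, initially all of them. It also keeps a prefix
$Q_{\lambda1},\dots,Q_{\lambda t}$ of fixed signs, initially empty. Given a
submission, it splits $\mathcal X$ into three parts by the sign of $A_0$, and
keeps a largest part.
\begin{itemize}
\item If this sign is nonzero, it replies with the register switch given by
Lemma~\ref{lem:register}.
\item Otherwise, if one of the first $t$ data switches is violated, it replies
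with the first such switch.
\item Otherwise, it fixes $Q_{\lambda,t+1}$ so that data switch $t+1$ is violated,
and replies with this switch.
\end{itemize}
When $t$ reaches $b$, it fixes any $X_\lambda\in\mathcal X$, and the stage is
completed.

We bound the length of a completed stage. Let $u^{(t)}$ be the data setting at
which $Q_{\lambda t}$ was fixed, and let $u^*$ be the setting that satisfies all
data switches at this stage. The first nonzero coordinate of $u^{(t)}-u^*$ is
$t$. Hence the $b$ vectors $(1,u^{(t)})$ are linearly independent. For each of
them, the equation $A_0=0$ prescribes its inner product with $X_\lambda$. Thus
$\mathcal X$ ends up on a line, and has at most $2^b$ elements. If $\mathcal X$
was split $c$ times, then
\[ 3^{-c}\,2^{b(b+1)}\leq2^b\;, \]
and so $c\geq b^2/\log_23>b^2/2$.

The $b$ stages therefore last for at least $\lceil b^3/2\rceil$ submissions.
After that many, the adversary takes $X_\lambda\in\mathcal X$ for the current
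stage, chooses the remaining passwords as above, and fixes the remaining data
arbitrarily. The resulting network gives all the replies that were made.
\end{proof}

\section{Discussion and further work}
\label{sec:discussion}

\noindent\textbf{Lower bounds for pivot rules.}~The Gray code path is due to Klee
and Minty~\cite{klee-minty}, and the register in Section~\ref{sec:bland} is a
folding map of the same kind. For \Mdps, exponential paths were given by
Melekopoglou and Condon~\cite{melekopoglou} for Bland's rule, and by Fearnley and
Savani~\cite{fearnley-savani} for Dantzig's rule. Disser and
Mosis~\cite{disser-mosis} give a single construction that is exponential for both
rules, and Disser et al.~\cite{ranking} treat classes of ranking-based rules.
Steering Dantzig's rule by scaling the gains, as we do by slowing, already occurs
in~\cite{fearnley-savani,disser-mosis}. Representing a signed number by the
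difference of two values is also a known device (see~\cite{balaji}). Parker et
al.~\cite{parker} show that the overlap of a warm start with the optimal basis
does not determine the work of the solver. All these results concern runs from a
specified start. We know of no earlier bound for these rules that holds against
all adaptive choices of starting schedulers. By Theorem~\ref{thm:bland}(a), an
exponential bound of this kind cannot come from a family on which Dantzig's rule
always agrees with one fixed least-index rule.

\medskip\noindent\textbf{Query models.}~The closest model we know is that of Bei,
Chen and Zhang~\cite{bei}. There, one proposes a point for a hidden linear
program and learns the index of one violated constraint. They give a polynomial
algorithm for non-degenerate inputs when the constraint is the furthest one in
Euclidean distance, and a lower bound exponential in the dimension when it is
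chosen adversarially. In our setting the queries are bases, and it is the most
violated constraint that gives no information.

In the model of unique sink orientations a query returns all improving
directions. Schurr and Szab\'o~\cite{schurr} proved an almost quadratic lower
bound for abstract orientations, and a superpolynomial one has been announced
recently~\cite{auso}. Weber and Widmer~\cite{weber} showed that, within one class
of orientations, those that come from complementarity problems are easier. For
binary \Mdps\ the improving directions determine the reply of Bland's rule, and
so Theorem~\ref{thm:bland}(a) applies to this model too.

\medskip\noindent\textbf{Scope of the bounds.}~Our lower bounds concern the
division of work in~\cite{giro}, in which the exact probabilities are used only
by the solver and the starting bases come from schedulers. They do not apply to
a procedure that reads the exact model, which can solve the linear program in
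polynomial time. Theorem~\ref{thm:dantzig} also fails if the solver discloses the
signs of all its slack variables, by the previous remark. The second form of the
theorem remains valid when probabilities are rounded to $p$ significant bits with
unbounded exponents, since every coin is still rounded to $1/2$. Its \Mdps\ have
polynomial size for $p=O(\log n)$, but not for much larger $p$. Finally, the
theorem has no analogue for a fixed discount factor, where Dantzig's rule is
strongly polynomial~\cite{ye}.

\medskip\noindent\textbf{Further work.}~The strategy in
Theorem~\ref{thm:bland}(a) searches through all reply functions, and we do not
know whether an efficient strategy can achieve a polynomial number of pivots. We
have not determined the cost of randomized strategies under Bland's rule. The
same questions can be asked for the steepest-edge rule, to which our scaling
argument does not directly apply.

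\begin{thebibliography}{99}

\bibitem{alon} N.~Alon (1995): \emph{Tools from higher algebra}. In: Handbook of
Combinatorics, Elsevier.

\bibitem{angluin} D.~Angluin (1988): \emph{Queries and concept learning}. Machine
Learning 2.

\bibitem{balaji} N.~Balaji, S.~Kiefer, P.~Novotn\'y, G.~A.~P\'erez \&
M.~Shirmohammadi (2019): \emph{On the complexity of value iteration}. In: ICALP.

\bibitem{bei} X.~Bei, N.~Chen \& S.~Zhang (2015): \emph{Solving linear programming
with constraints unknown}. In: ICALP. arXiv:1304.1247.

\bibitem{ranking} Y.~Disser, G.~Loho, M.~Maat \& N.~Mosis (2025): \emph{Lower
bounds for ranking-based pivot rules}. arXiv:2512.16684.

\bibitem{disser-mosis} Y.~Disser \& N.~Mosis (2023): \emph{A unified worst case
for classical simplex and policy iteration pivot rules}. In: ISAAC.
arXiv:2309.14034.

\bibitem{fearnley-savani} J.~Fearnley \& R.~Savani (2015): \emph{The complexity of
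the simplex method}. In: STOC.

\bibitem{auso} \emph{Finding the sink of an acyclic unique sink orientation takes
superpolynomial time} (2026). arXiv:2612.37748.

\bibitem{counting} J.~Foniok, B.~G\"artner, L.~Klaus \& M.~Sprecher (2014):
\emph{Counting unique-sink orientations}. Discrete Applied Mathematics 163.

\bibitem{giro} S.~Giro (2012): \emph{Efficient computation of exact solutions for
quantitative model checking}. arXiv:1207.1264.

\bibitem{klee-minty} V.~Klee \& G.~J.~Minty (1972): \emph{How good is the simplex
algorithm?} In: Inequalities III, Academic Press.

\bibitem{melekopoglou} M.~Melekopoglou \& A.~Condon (1994): \emph{On the
complexity of the policy improvement algorithm for Markov decision processes}.
ORSA Journal on Computing 6.

\bibitem{parker} F.~Parker, D.~A.~Ripsman, E.~Springer \& K.~Ghobadi (2026):
\emph{Learning warm starts for the simplex method from measured solver cost}.
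arXiv:2610.20892.

\bibitem{schurr} I.~Schurr \& T.~Szab\'o (2004): \emph{Finding the sink takes some
time: an almost quadratic lower bound for finding the sink of unique sink
oriented cubes}. Discrete \& Computational Geometry 31.

\bibitem{warren} H.~E.~Warren (1968): \emph{Lower bounds for approximation by
nonlinear manifolds}. Transactions of the American Mathematical Society 133.

\bibitem{weber} S.~Weber \& J.~Widmer (2022): \emph{Realizability makes a
difference: a complexity gap for sink-finding in USOs}. arXiv:2207.05985.

\bibitem{ye} Y.~Ye (2011): \emph{The simplex and policy-iteration methods are
strongly polynomial for the Markov decision problem with a fixed discount rate}.
Mathematics of Operations Research 36.

\end{thebibliography}

\end{document}
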